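# When Weight Decay Induces Linear Representations in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Why would a hidden layer represent a feature linearly when the nonlinear layers after it could decode some other code? We study global optima of cross-entropy with weight decay in the deep unconstrained-features model: an arbitrary encoder, penalized by its variance, followed by ReLU layers of arbitrary width with free biases. We prove that the weight-decay cost of a feedforward network is at least an integral of the rate–distortion tradeoff of its logits, plus a term measuring its nonlinearity. For Gaussian logits, the integral equals the cost of the best linear network. Consequently, for asymptotically Gaussian teachers, at fixed depth and vocabulary size and vanishing weight decay, every layer of every near-optimal network becomes linear in the teacher's features. Additive steering along those features becomes exact at any fixed amplitude. For conjunctions of unbiased bits, the outcome depends on the interaction graph. In a feedforward model and a residual model, sufficiently sparse interactions are linearly readable from the encoder, whereas sufficiently dense ones are predicted accurately but escape probes with a fixed ridge penalty.

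## 1. Introduction

Linear probes and steering vectors work at middle layers of trained networks [1, 2]. At the final layer there is an explanation, since the softmax readout is itself linear [3, 4]. A middle layer has no such constraint. It is followed by a nonlinear tail, which could unpack a compressed or curved code.

Lee [5] calls the early appearance of readable interaction features *pre-linearization* and proposes a selection rule for it. If the teacher logits are $C\phi(x)$ and the dictionary $\phi$ has second moment $\Sigma$, the preferred directions are the top singular directions of $T=C\Sigma^{1/2}$. For orthogonal features, the squared singular values $d_r$ are products of commonness and usefulness. That analysis takes the hidden state to be linear in $\phi$ and the tail to be nearly affine. Does the training objective itself produce these two properties? Can $T$ tell us when it does?

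There is reason for doubt. Weight decay charges a deep network for every dimension it carries, so it rewards nonlinear compression. With many class labels, this reward is known to defeat the natural candidate optimum of deep ReLU networks [6].

This paper proves a sharp limit on such compression. A depth-$L$ linear network needs cost

$$\mathcal C_{\rm lin}=L\sum_i d_i^{1/L}$$

to produce logits with covariance eigenvalues $d_i$. We show that a nonlinear network needs at least a rate–distortion quantity $\mathcal P_L$, which equals $\mathcal C_{\rm lin}$ for Gaussian logits. Every use of a ReLU's nonlinearity adds to this bound. For Gaussian teachers and vanishing weight decay, both hypotheses of [5] therefore follow from the objective, in mean square and at every layer.

The same method shows what $T$ misses. Two dictionaries of conjunctions can have identical operators while one is pre-linearized and the other is not. When few conjunctions share each primitive, they are nearly incompressible, and the network stores them linearly. When many do, it is cheaper to store the primitives and compute the conjunctions later. Appendix A compares these results with earlier work.

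## 2. Mathematical setup

Let $X$ be a random context and $n$ the vocabulary size. Logits lie in the zero-sum subspace of $\mathbb R^n$. The teacher has square-integrable logits $\eta(X)$. We write $\mathcal R$ for population cross-entropy and $\mathcal R_*$ for the Bayes risk. For a random vector $z$ and any random variable $Q$, put

$$\operatorname{Var}(z)=\mathbb E\|z-\mathbb Ez\|^2,\qquad \operatorname{mmse}(z\mid Q)=\mathbb E\|z-\mathbb E[z\mid Q]\|^2 .$$

Mutual information $I$ is measured in nats, and $\mathsf W_2$ is the quadratic Wasserstein distance.

A feedforward network of depth $L\ge2$ has the form

$$z_1=h(X),\qquad z_{\ell+1}=W_\ell\,\sigma(z_\ell)+b_\ell\quad(1\le\ell<L),$$

with logits $z_L$. The encoder $h$ is any square-integrable function, the widths are arbitrary, and $\sigma$ is the ReLU unless stated otherwise. The cost is

$$\mathcal C=\operatorname{Var}(z_1)+\sum_{\ell=1}^{L-1}\|W_\ell\|_F^2 .$$

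This is the deep unconstrained-features model [6, 7, 8] with unpenalized biases. For a linear encoder on whitened inputs, $\mathcal C$ is ordinary weight decay.

Given $\lambda>0$, a network is *$\varepsilon$-optimal* if its value of $\mathcal R+\lambda\mathcal C$ is within $\lambda\varepsilon$ of the infimum over all networks of the same depth.

Let $d_i$ be the positive eigenvalues of $\operatorname{Cov}(\eta)$. If $\eta=C\phi$ with $\phi$ centered, these are the squared singular values of $T$. A linear network fits $\eta$ at cost $\mathcal C_{\rm lin}$ by multiplying its $i$-th standardized principal component by $d_i^{1/(2L)}$ in each layer. ReLU networks with the same weights and large biases approximate this network in $L_2$. Every $\varepsilon$-optimal network therefore satisfies

$$\mathcal R-\mathcal R_*+\lambda\mathcal C\le\lambda(\mathcal C_{\rm lin}+\varepsilon).\tag{1}$$

Finally, define

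$$\mathcal F_z(\omega)=\inf_Q\big\{2I(z;Q)+\omega\operatorname{mmse}(z\mid Q)\big\},$$

$$\omega_\ell(a)=\Big(\frac{\ell-1}{\ell a}\Big)^{\ell},\qquad \mathcal P_L(z)=\int_0^\infty\mathcal F_z(\omega_L(a))\,da .$$

The infimum runs over all $Q$ jointly distributed with $z$. Thus $\mathcal P_L(z)$ depends only on the law of $z$.

## 3. A rate–distortion bound on weight decay

**Theorem 3.1** (Sharp cost inequality). *Consider a feedforward network of depth $L\ge2$, with any encoder and any widths.*

*(a) If the activations are arbitrary 1-Lipschitz maps, then $\mathcal C\ge\mathcal P_L(z_L)$.*

*(b) Suppose they act coordinatewise by nondecreasing 1-Lipschitz functions, and $\|W_\ell\|_{\rm op}^2\le\Lambda$ for all $\ell$, where $\Lambda>0$. Then*

$$\mathcal C\ \ge\ \mathcal P_L(z_L)+\sum_{\ell=1}^{L-1}\frac{\operatorname{Var}\big(z_\ell-\sigma(z_\ell)\big)}{\ell\,\Lambda^{\ell-1}} .$$

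*(c) If $z_L$ is Gaussian with covariance eigenvalues $d_i$, then $\mathcal P_L(z_L)=L\sum_i d_i^{1/L}$.*

Appendix C contains the proof. Parts (a) and (c) say that no encoder or 1-Lipschitz activation produces Gaussian logits more cheaply than a linear network. Part (b) says that coming close forces each activation to act almost as a translation on the data. This gives an explicit probe at every layer.

**Corollary 3.2** (Excess cost controls readability). *Under the hypotheses of Theorem 3.1(b), for every $\ell<L$,*

$$\operatorname{Var}\big(z_L-W_{L-1}\cdots W_\ell\, z_\ell\big)\le\binom L2\Lambda^{L-1}\big(\mathcal C-\mathcal P_L(z_L)\big).$$

Since $\|W_\ell\|^2_{\rm op}\le\mathcal C$, this bound does not depend on the widths.

## 4. Linear readability and steering at every layer

Write $F_\ell$ for the nonlinear tail that maps $z_\ell$ to $z_L$.

**Theorem 4.1** (Linearization for asymptotically Gaussian teachers). *Fix $n$ and $L$. Consider a sequence of teachers whose logits converge in $\mathsf W_2$ to a Gaussian with covariance $UDU^\top$. Here $U$ has $q\ge1$ orthonormal columns and $D=\operatorname{diag}(d_1,\dots,d_q)\succ0$. Put*

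$$\xi=D^{-1/2}U^\top(\eta-\mathbb E\eta).$$

*Take any corresponding sequence of $\varepsilon$-optimal ReLU networks with $\lambda\to0$ and $\varepsilon\to0$. Then $\mathbb E\|z_L-\eta\|^2\to0$. For each $\ell<L$ there are matrices $O_\ell$ with orthonormal columns, depending on the network, such that:*

*(a) The hidden state is linear in the features:*
$$\operatorname{Var}\big(z_\ell-O_\ell D^{\ell/(2L)}\xi\big)\to0 .$$

*(b) The tail is affine on the data:*
$$\operatorname{Var}\big(F_\ell(z_\ell)-W_{L-1}\cdots W_\ell\, z_\ell\big)\to0 .$$

*(c) Steering is additive: for every fixed $w\in\mathbb R^q$,*
$$\mathbb E\big\|F_\ell\big(z_\ell+O_\ell D^{\ell/(2L)}w\big)-\eta-UD^{1/2}w\big\|^2\to0 .$$

The proof, in Appendix D, uses optimality only through (1). It therefore also covers restricted architectures that can approach the linear benchmark. One example is a sufficiently wide multilayer perceptron with ordinary weight decay, when the teacher is linear in its whitened input.

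Only the logits must be asymptotically Gaussian. The contexts may be discrete, and $\eta$ may depend on them in any way. Sums of many weak interactions qualify whenever they obey a central limit theorem in $\mathsf W_2$.

At layer $\ell$, feature $i$ occupies its own orthogonal direction, with limiting variance $d_i^{\ell/L}$. The product score thus orders the features at every layer. The same direction reads the feature and steers it, and the steering amplitude need not be small.

## 5. Sparse and dense interaction graphs

Let $X=(x_1,\dots,x_m)$ be uniform on $\{\pm1\}^m$, and let $G$ be a simple graph on these primitives. An edge $e=ij$ carries the interaction $\chi_e=x_ix_j$. Up to scale, this is the centered conjunction of [5] for unbiased bits.

For $N$ centered orthonormal features $\phi$, define their ridge readability from the encoder by

$$\rho_\tau=1-\frac1N\min_M\big\{\operatorname{Var}(\phi-Mz_1)+\tau\|M\|_F^2\big\},\qquad\tau>0.$$

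We have $\operatorname{Var}(\phi-Mz_1)\ge N-2\langle M,\operatorname{Cov}(\phi,z_1)\rangle$. Bessel's inequality then gives

$$\rho_\tau\le\frac{\operatorname{Var}(z_1)}{\tau N}\le\frac{\mathcal C}{\tau N}.\tag{2}$$

### 5.1. Feedforward tails

Suppose the edges are partitioned into $N$ matchings $E_1,\dots,E_N$, each with $p$ edges. Set

$$\phi_r=p^{-1/2}\sum_{e\in E_r}\chi_e,\qquad \eta=\sum_{r=1}^N\phi_r c_r,$$

where the $c_r$ form an orthonormal basis of the zero-sum subspace of $\mathbb R^{N+1}$. For every such graph, $\Sigma=I$ and all product scores equal one.

**Theorem 5.1** (Density governs pre-linearization). *Fix $L\ge3$. Each such teacher has a threshold $\lambda_0>0$ for which the following holds. Take any sequence of these teachers, and any $\varepsilon$-optimal networks with $\lambda\le\lambda_0$ and $\varepsilon\to0$.*

*(a) If the maximum degree is $o(p)$, then $\lim_{\tau\downarrow0}\liminf\rho_\tau=1$.*

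*(b) If the average degree divided by $p^{1+1/(L-2)}$ tends to infinity, then $\mathcal C/\mathcal C_{\rm lin}\to0$, and $\rho_\tau\to0$ for every fixed $\tau>0$.*

Appendix E contains the proof. The number of features may grow at any rate. Both regimes occur: take $p$ disjoint copies of a regular graph, and let the copies of each edge form one matching.

### 5.2. Residual streams

For residual networks we obtain an exact result at every $\lambda>0$. Let

$$z_1=h(X),\qquad z_{\ell+1}=z_\ell+A_\ell\,\sigma(B_\ell z_\ell+b_\ell),\qquad o=Wz_L+b,$$

$$\mathcal C=\operatorname{Var}(z_1)+\sum_{\ell=1}^{L-1}\big(\|A_\ell\|_F^2+\|B_\ell\|_F^2\big)+\|W\|_F^2 .$$

Here each token is a vector $y\in\{\pm1\}^E$, with one attribute per edge. The network assigns it probability proportional to $\exp\langle y,o\rangle$. The teacher has $o_e=s_e\chi_e$ with $s_e>0$. Its logit directions are orthogonal, and its product scores, divided by the vocabulary size, are $d_e=s_e^2$. We take $\phi=(\chi_e)_{e\in E}$ and $N=|E|$.

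**Theorem 5.2** (Exact product law and its failure).

*(a) Suppose every nonempty vertex set $S$ satisfies*
$$\sum_{e\subseteq S}\sqrt{d_e}\le\tfrac12(|S|-1).$$
*For every depth and every $\lambda>0$, the minimum of $\mathcal R+\lambda\mathcal C$ over all widths is attained. At every minimizer all block weights vanish, and*
$$z_\ell=\mathbb Ez_1+\sum_e\chi_ef_e\qquad\text{for all }\ell,$$
*where the $f_e$ are orthogonal and*
$$\|f_e\|^2=\operatorname{artanh}\big((\tanh\sqrt{d_e}-2\lambda)_+\big).$$

*(b) Suppose all $d_e\le1$ and the average degree is $\Delta\ge1$. Put $k=\lceil\frac32\log_2\Delta\rceil$ and $\delta=(4k+10)/\Delta$. If there are at least $k+1$ blocks, every $1$-optimal network satisfies*
$$(\mathcal R-\mathcal R_*)/N\le\lambda\delta,\qquad \rho_\tau\le\delta/\tau .$$

Appendix F contains the proof. In part (a), a conjunction is exactly linearly readable if its score exceeds a threshold, and is uncorrelated with the stream otherwise.

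For a $\Delta$-regular graph with a common score $d\le1$, part (a) applies when $(\Delta+1)\sqrt d\le1$. When $\Delta\sqrt d\gg\log\Delta$, the construction in part (b) costs far less than the block-free exact fit, whose cost is $2N\sqrt d$. The two conditions differ by a logarithmic factor.

## 6. Conclusion

For Gaussian teachers and vanishing weight decay, linear hidden states, affine tails and additive steering follow from the training objective. The mechanism is incompressibility: a nonlinear code saves weight only when the logits have a better rate–distortion tradeoff than a Gaussian with the same covariance. The operator $T$ records only that covariance, so it cannot separate sparse from dense interactions.

All results concern global or near-global optima of population objectives, without attention or normalization. They do not address training dynamics. The negative results use a fixed ridge penalty, at the scale set by weight decay, and do not exclude probes of diverging norm. The ranges between the sparse and dense conditions remain open.

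## Impact Statement

This is a theoretical study of when linear probes and steering vectors are reliable. Its conclusions should not be applied to deployed models without checking the assumptions.

## A. Extended related work

**Origins of linear representations.** The results of [3, 4] concern representations that feed a softmax directly. Lee [5] supplies the operator $T$, the conjunction dictionary and the question of middle layers, but assumes linear hidden states and an approximately affine tail.

**Representation costs.** The formula for $\mathcal C_{\rm lin}$ is known for linear networks [9]. Jacot [10] bounds the cost of a ReLU network by the same expression evaluated at its Jacobian, and shows that depth rewards nonlinear bottlenecks. With a free encoder or discrete contexts, the teacher does not determine that Jacobian. Theorem 3.1 uses only the output distribution. Costs of deep residual networks are studied in [11].

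**Deep unconstrained features.** For class labels and squared loss, collapsed representations are optimal in a two-layer model [7] and for two classes at any depth [8]. They are suboptimal with enough classes and layers [6]. Depth also favors low-rank solutions under cross-entropy [12]. Our dense constructions exploit the same low-rank bias.

**Proof ingredients.** Describing activations one layer at a time is familiar from covering-number bounds [13]. We use nested Gaussian observations, motivated by the successive refinability of Gaussian sources [14]. The channel estimates in Lemma B.1 are standard. The schedule in Lemma B.2 is what makes the bound sharp for every spectrum and depth.

**Position of this work.** To our knowledge, Theorem 3.1 is the first cost bound for nonlinear networks with arbitrary encoders that is sharp for every Gaussian output law. We also know of no earlier derivation of linearity and non-local steering at all layers in this model.

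## B. Preliminary lemmas

**Lemma B.1** (Gaussian observations). *Let $y_j$ be finitely many square-integrable scalar functions of $X$, and put $v_j=\operatorname{mmse}(y_j\mid Q)$. Let $0<\gamma_j\le\alpha_j$ and $k_j=\alpha_j-\gamma_j$. Observe $Y_j=\sqrt{k_j}\,y_j+g_j$, where the $g_j$ are independent standard normals, independent of $(X,Q)$. Then $\operatorname{mmse}(y_j\mid Q,Y)\le v_j/(1+k_jv_j)$, and*

$$2I(X;Y\mid Q)+\sum_j\alpha_j\operatorname{mmse}(y_j\mid Q,Y)\le\sum_j\Big(\log\frac{\alpha_j}{\gamma_j}+\gamma_jv_j\Big).$$

*Proof.* Put $\tilde y_j=y_j-\mathbb E[y_j\mid Q]$. The best linear estimate of $\tilde y_j$ from $\sqrt{k_j}\tilde y_j+g_j$ has error

$$\frac{\tilde y_j-v_j\sqrt{k_j}\,g_j}{1+k_jv_j},\tag{3}$$

whose variance is $v_j/(1+k_jv_j)$. Subadditivity of differential entropy and the Gaussian maximum-entropy property give $2I(X;Y\mid Q)\le\sum_j\log(1+k_jv_j)$.

The function $v\mapsto\log(1+kv)+\alpha v/(1+kv)$ is concave. When $k=\alpha-\gamma$, its tangent at $v=1/\gamma$ is $\log(\alpha/\gamma)+\gamma v$. Sum these tangent bounds over $j$. □

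**Lemma B.2** (Observation schedule). *Fix $\ell\ge1$ and $u>0$, and note that $\omega_1=0$. Define*

$$\alpha(a)=u\,\omega_{\ell+1}(a),\qquad \gamma(a)=\min\big\{\alpha(a),\max\{\omega_\ell(a),u^{-\ell}\}\big\}.$$

*(i) The function $k=\alpha-\gamma$ is nonincreasing and vanishes for $a\ge u\ell/(\ell+1)$.*

*(ii) $\int_0^\infty\log(\alpha/\gamma)\,da=u$.*

*(iii) If $\ell=1$, then $\int_0^\infty\gamma\,da=1$. If $\ell\ge2$, then $\int_0^\infty\gamma v\,da\le\int_0^\infty\omega_\ell v\,da$ for every bounded nondecreasing $v\ge0$.*

*Proof.* Put $a_-=u(\ell-1)/\ell$ and $a_+=u\ell/(\ell+1)$. Then $u^\ell\omega_\ell=(a_-/a)^\ell$ and $u^\ell\alpha=(a_+/a)^{\ell+1}$. Hence

$$u^\ell\gamma=\begin{cases}(a_-/a)^\ell,&a\le a_-,\\ 1,&a_-\le a\le a_+,\\ (a_+/a)^{\ell+1},&a\ge a_+.\end{cases}$$

On the first interval, $u^\ell k=a^{-\ell}(a_+^{\ell+1}/a-a_-^\ell)$ is a product of nonnegative decreasing functions. On the second, $k$ decreases, and on the third it is zero. Continuity gives (i).

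Since $\int_0^c\log(c/a)\,da=c$, the integral in (ii) equals $(\ell+1)a_+-\ell a_-=u$.

Next,

$$u^\ell\int_{a_-}^\infty\gamma\,da=a_+-a_-+\frac{a_+}{\ell}=\frac u\ell .$$

This proves (iii) for $\ell=1$. For $\ell\ge2$ we also have

$$u^\ell\int_{a_-}^\infty\omega_\ell\,da=\frac{a_-}{\ell-1}=\frac u\ell.\tag{4}$$

Thus $\gamma-\omega_\ell$ has integral zero. It vanishes below $a_-$ and is nonnegative on $[a_-,a_+]$. Beyond $a_+$, the ratio $\gamma/\omega_\ell$ is proportional to $1/a$. So $\gamma-\omega_\ell$ changes sign once, from positive to negative, at some $a_*$. Therefore

$$\int(\gamma-\omega_\ell)v\,da=\int(\gamma-\omega_\ell)\big(v-v(a_*)\big)\,da\le0 .\qquad\square$$

**Lemma B.3** (Continuity). *Let $z$ and $g$ be jointly distributed square-integrable vectors. Let $A$ be an event and $0<t<1$. With $H$ denoting entropy,*

$$\mathcal F_g((1-t)\omega)\le\mathcal F_z(\omega)+2H(\mathbf 1_A)+\frac\omega t\,\mathbb E\big[\|z-g\|^2\mathbf 1_A\big]+\omega\,\mathbb E\big[\|g\|^2\mathbf 1_{A^c}\big].$$

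*Proof.* Given an observation $Q$ of $z$, realize it conditionally independently of $(g,\mathbf 1_A)$ given $z$. Then $I(g;Q,\mathbf 1_A)\le I(z;Q)+H(\mathbf 1_A)$. Estimate $g$ by $\mathbf 1_A\hat z$, where $\hat z=\mathbb E[z\mid Q]$. On $A$, use

$$\|g-\hat z\|^2\le\frac{\|z-\hat z\|^2}{1-t}+\frac{\|z-g\|^2}{t}.$$

Taking the infimum over $Q$ proves the claim. □

## C. Proof of the cost inequality

*Proof of Theorem 3.1.* Let $z,z'$ be conditionally independent copies given $Q$. Then $\operatorname{mmse}(z\mid Q)=\frac12\mathbb E\|z-z'\|^2$, so a 1-Lipschitz map cannot increase mmse.

Under the hypothesis of (b), the increments of $\sigma(t)$ and $t-\sigma(t)$ have the same sign. Writing $\nu_\ell=z_\ell-\sigma(z_\ell)$, we obtain the stronger bound

$$\operatorname{mmse}(\sigma(z_\ell)\mid Q)+\operatorname{mmse}(\nu_\ell\mid Q)\le\operatorname{mmse}(z_\ell\mid Q).\tag{5}$$

We prove (b). For (a), delete all terms involving $\nu_\ell$.

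*The observations.* We construct families $(Q_a^\ell)_{a>0}$ such that $Q_a^\ell$ determines $Q_{a'}^\ell$ whenever $a\le a'$. Let $Q_a^1$ be trivial.

Suppose $Q^\ell$ has been constructed. Let $u_j$ be the positive squared singular values of $W_\ell$. Let $y_j$ be the coordinates of $\sigma(z_\ell)$ along the corresponding right singular vectors. Take $\alpha_j,\gamma_j,k_j$ from Lemma B.2 with $u=u_j$. Using fresh independent Brownian motions $\beta_j$, let $Q_a^{\ell+1}$ consist of $Q_a^\ell$ and the paths

$$\big(t\,y_j+\beta_j(t)\big)_{0\le t\le k_j(a)} .$$

Lemma B.2(i) shows that this family is nested. Each path consists of its endpoint and an independent Brownian bridge. It is therefore equivalent to the observation in Lemma B.1.

*One layer.* For $\ell\ge2$ define

$$J_\ell=\int_0^\infty\Big[2I(X;Q_a^\ell)+\omega_\ell(a)\operatorname{mmse}(z_\ell\mid Q_a^\ell)\Big]da .$$

For every $Q$ we have $\operatorname{mmse}(z_{\ell+1}\mid Q)=\sum_ju_j\operatorname{mmse}(y_j\mid Q)$. Put $v_j(a)=\operatorname{mmse}(y_j\mid Q_a^\ell)$. The chain rule, Lemma B.1 and Lemma B.2(ii) give

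$$J_{\ell+1}\le\int_0^\infty2I(X;Q_a^\ell)\,da+\|W_\ell\|_F^2+\sum_j\int_0^\infty\gamma_jv_j\,da .$$

Each $v_j$ is bounded and nondecreasing, and $\sum_jv_j(a)\le\operatorname{mmse}(\sigma(z_\ell)\mid Q_a^\ell)$. For $\ell=1$ the $v_j$ are constant. Lemma B.2(iii) and (5) now yield

$$J_2\le\operatorname{Var}(z_1)+\|W_1\|_F^2-\operatorname{Var}(\nu_1)$$

and, for $\ell\ge2$,

$$J_{\ell+1}\le J_\ell+\|W_\ell\|_F^2-\int_0^\infty\omega_\ell(a)\operatorname{mmse}(\nu_\ell\mid Q_a^\ell)\,da .$$

All terms are finite by induction. Summing gives

$$J_L+\operatorname{Var}(\nu_1)+\sum_{\ell=2}^{L-1}\int_0^\infty\omega_\ell(a)\operatorname{mmse}(\nu_\ell\mid Q_a^\ell)\,da\le\mathcal C.\tag{6}$$

*The remainder.* Since $z_L$ is a function of $X$, we have $J_L\ge\mathcal P_L(z_L)$. By Lemma B.2(i), $Q_a^\ell$ is trivial for $a\ge\Lambda(\ell-1)/\ell$. By (4) with $u=\Lambda$, the integral of $\omega_\ell$ over that range is $1/(\ell\Lambda^{\ell-1})$. This proves (b).

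*The Gaussian value.* The reverse water-filling formula for Gaussian sources [15, Chapter 10] gives

$$\mathcal F_{z_L}(\omega)=\sum_i\min_{0<v\le d_i}\Big\{\log\frac{d_i}{v}+\omega v\Big\}=\sum_i\psi(\omega d_i),$$

where $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t\ge1$. With $c=d^{1/L}(L-1)/L$,

$$\int_0^\infty\psi(\omega_L(a)d)\,da=\int_0^\infty\psi\big((c/a)^L\big)\,da=c\Big(1+L+\frac1{L-1}\Big)=Ld^{1/L}.\qquad\square$$

*Proof of Corollary 3.2.* Iterating $z_{j+1}=W_jz_j-W_j\nu_j+b_j$ gives

$$z_L-W_{L-1}\cdots W_\ell z_\ell=\text{constant}-\sum_{j=\ell}^{L-1}W_{L-1}\cdots W_j\nu_j .$$

By Cauchy–Schwarz, its variance is at most

$$\Big(\sum_j\sqrt{\Lambda^{L-j}\operatorname{Var}(\nu_j)}\Big)^2\le\Big(\sum_jj\Lambda^{L-1}\Big)\sum_j\frac{\operatorname{Var}(\nu_j)}{j\Lambda^{j-1}} .$$

Apply Theorem 3.1(b). □

Applying Theorem 3.1 with identity activations and a Gaussian encoder recovers the known linear bound

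$$L\operatorname{tr}\big((PP^\top)^{1/L}\big)\le\sum_{\ell=0}^{L-1}\|W_\ell\|_F^2,\qquad P=W_{L-1}\cdots W_0.\tag{7}$$

## D. Proof of linearization

*Proof of Theorem 4.1.* Put $\mathcal C_0=L\operatorname{tr}D^{1/L}$. The teacher covariances converge, so (1) gives $\limsup\mathcal C\le\mathcal C_0$ and $\mathcal R-\mathcal R_*\to0$. In particular, all weight norms stay bounded.

*The nonlinear parts vanish.* The excess risk is an expected KL divergence. The teacher logits are tight, and softmax is a homeomorphism from the zero-sum subspace onto the open simplex. Pinsker's inequality therefore gives $z_L-\eta\to0$ in probability.

Couple $\eta$ with the limiting Gaussian $g$ so that $\mathbb E\|\eta-g\|^2\to0$. Apply Lemma B.3 with $A=\{\|z_L-g\|\le1\}$, pass to the limit, and let $t\downarrow0$. This gives $\liminf\mathcal F_{z_L}(\omega)\ge\mathcal F_g(\omega)$ for every $\omega$. By Fatou's lemma, $\liminf\mathcal P_L(z_L)\ge\mathcal C_0$.

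Theorem 3.1(b) now implies $\operatorname{Var}(\nu_\ell)\to0$ for all $\ell<L$. This proves (b), and also

$$\operatorname{Var}(z_\ell-W_{\ell-1}\cdots W_1z_1)\to0\qquad(\ell\le L).\tag{8}$$

*The logits converge in $L_2$.* The matrices $\operatorname{Cov}(z_L)$ are bounded. Let $\Gamma$ be a limit point. By (8), and by (7) with $W_0=\operatorname{Cov}(z_1)^{1/2}$, we have $L\operatorname{tr}\Gamma^{1/L}\le\mathcal C_0$.

Convergence in law with bounded variances implies convergence of the means. Fatou's lemma then gives $\Gamma\succeq UDU^\top$. The ordered eigenvalues of $\Gamma$ dominate those of $UDU^\top$, so the trace bound forces $\Gamma=UDU^\top$. Second moments therefore converge, $\|z_L\|^2$ is uniformly integrable, and $\mathbb E\|z_L-\eta\|^2\to0$.

*The hidden states are linear.* Write $z_1-\mathbb Ez_1=W_0\xi+\zeta$, with $\zeta$ uncorrelated with $\xi$. Since $\operatorname{Cov}(\xi)\to I$,

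$$\operatorname{Var}(z_1)=\|W_0\|_F^2+\mathbb E\|\zeta\|^2+o(1).$$

Put $P_\ell=W_{\ell-1}\cdots W_0$. Taking covariances with $\xi$ in (8) gives $P_L\to UD^{1/2}$. Hence the column space $S_\ell$ of $P_\ell$ eventually has dimension $q$. Set $S_0=\mathbb R^q$. In orthonormal bases, the restrictions $W_\ell:S_\ell\to S_{\ell+1}$ are bounded $q\times q$ matrices.

Pass to any subsequence along which they converge, with limits $V_\ell$. Their product $P$ satisfies $P^\top P=D$. By (7), $\sum_\ell\|V_\ell\|_F^2\ge\mathcal C_0$. Since $\limsup\mathcal C\le\mathcal C_0$, equality holds and $\mathbb E\|\zeta\|^2\to0$.

The $V_\ell$ thus form a minimum-norm factorization of $P$. For symmetric $K$, replace $(V_\ell,V_{\ell-1})$ by $(V_\ell e^{-tK},e^{tK}V_{\ell-1})$ and differentiate at $t=0$. This yields $V_\ell^\top V_\ell=V_{\ell-1}V_{\ell-1}^\top$. By induction,

$$(V_{\ell-1}\cdots V_0)^\top(V_{\ell-1}\cdots V_0)=(V_0^\top V_0)^\ell=D^{\ell/L}.$$

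The limit does not depend on the subsequence, so $P_\ell^\top P_\ell\to D^{\ell/L}$. Let $O_\ell$ be the polar factor of $P_\ell$. Together with (8), this proves (a).

*Steering.* The functions

$$f(w)=F_\ell\big(\mathbb Ez_\ell+O_\ell D^{\ell/(2L)}w\big)-\mathbb E\eta-UD^{1/2}w$$

have a common Lipschitz constant. Part (a) and the convergence of the logits give $\mathbb E\|f(\xi)\|^2\to0$. Since $\xi\to N(0,I_q)$ in $\mathsf W_2$, we get $f\to0$ in Gaussian $L_2$.

The Gaussian has full support, so the common Lipschitz bound implies that $f\to0$ pointwise, with a common linear growth bound. Dominated convergence gives $f\to0$ in $L_2(N(w,I_q))$ for each fixed $w$. Hence $\mathbb E\|f(\xi+w)\|^2\to0$. Using (a) and the Lipschitz bound on $F_\ell$ once more proves (c). □

## E. Proof for feedforward interaction graphs

**Lemma E.1** (Sparse interactions are nearly Gaussian). *In the setting of Section 5.1, if the maximum degree $\Delta$ is $o(p)$, then $\mathsf W_2^2(\phi,N(0,I_N))=o(N)$.*

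*Proof.* We use [16, Proposition 3.1]. Suppose a centered vector $Z$ and a random matrix $S$ satisfy $\mathbb E[Z_rf(Z)]=\sum_s\mathbb E[S_{rs}\partial_sf(Z)]$ for smooth test functions $f$. Then $\mathsf W_2^2(Z,N(0,I))\le\mathbb E\|S-I\|_F^2$.

Fix $t>0$ and put $y_i=(x_i+tg_i)/\sqrt{1+t^2}$, with independent standard normals $g_i$. Define $Z$ from $y$ as $\phi$ is defined from $x$. Then $\mathbb E\|Z-\phi\|^2\le2t^2N$.

Let $\pi$ be the density of $y_i$, and put $\kappa(y)=\pi(y)^{-1}\int_y^\infty w\pi(w)\,dw$. This function is even, and it is bounded because $\pi$ is a finite Gaussian mixture. It satisfies $\mathbb E[y_if(y_i)]=\mathbb E[\kappa(y_i)f'(y_i)]$ and $\mathbb E\kappa(y_i)=1$.

Write $i^r$ for the partner of $i$ in $E_r$. Integration by parts shows that we may take

$$S_{rs}=\frac1{2p}\sum_i\kappa(y_i)\,y_{i^r}\,y_{i^s},$$

where the sum runs over the $n_{rs}$ vertices covered by both matchings.

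The entry $S_{rr}$ is an average of $p$ independent terms of mean one, so its variance is $O_t(1/p)$. For $r\ne s$, term $i$ is odd in exactly the two variables $y_{i^r}$ and $y_{i^s}$. At most one other term has the same pair, and terms with different pairs are orthogonal. Hence $\mathbb ES_{rs}^2=O_t(n_{rs}/p^2)$.

Since $\sum_sn_{rs}\le2p\Delta$, we get $\mathbb E\|S-I\|_F^2=O_t(N\Delta/p)$. Pass to the limit and then let $t\downarrow0$. □

*Proof of Theorem 5.1(a).* Identify the logit space with $\mathbb R^N$, so that $\eta=\phi$ and $\mathcal C_{\rm lin}=LN$. There are finitely many contexts. We can therefore choose $\lambda_0$ so that excess risk at most $\lambda_0(LN+1)$ implies $\mathbb E\|z_L-\phi\|^2\le1/p$.

By (1), Lemma E.1, and Lemma B.3 with $A$ the sure event,

$$\mathcal C\le LN+o(N),\qquad\operatorname{Var}(z_L)=N+o(N),\qquad\liminf\frac{\mathcal F_{z_L}(\omega)}N\ge\psi(\omega).\tag{9}$$

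The operator norms of the weights may now diverge, so we work directly with (6).

*Step 1: a small amount of information removes the nonlinearity.* For $a\ge1$ we have $\omega_L(a)\le1/2$. On this range, the integrand of $J_L$ is at least

$$I(X;Q_a^L)+\omega_L(a)\,\mathcal F_{z_L}(1).$$

For $a<1$ it is at least $\mathcal F_{z_L}(\omega_L(a))$. Fatou's lemma and (9) give

$$J_L\ge LN-o(N)+\int_1^\infty I(X;Q_a^L)\,da .$$

Thus this last integral and all remainder terms in (6) are $o(N)$. Set $Q=Q_2^L$. By nestedness,

$$I(X;Q)=o(N),\qquad\operatorname{mmse}(\nu_\ell\mid Q)=o(N)\quad(\ell<L).\tag{10}$$

*Step 2: this information explains little variance.* We have $\operatorname{mmse}(z_L\mid Q)\ge\mathcal F_{z_L}(1)-2I(X;Q)$. Hence $\operatorname{Var}(\mathbb E[z_L\mid Q])=o(N)$.

Next apply (6) to the conditional law of $X$ given $Q$, with fresh observations $Q'_a$, and average over $Q$. The chain rule gives

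$$2I(X;Q'_a\mid Q)+\omega\operatorname{mmse}(z_L\mid Q,Q'_a)\ge\mathcal F_{z_L}(\omega)-2I(X;Q).$$

Therefore, by Fatou's lemma,

$$\operatorname{mmse}(z_1\mid Q)+\sum_\ell\|W_\ell\|_F^2\ge\int_0^\infty\big(\mathcal F_{z_L}(\omega_L(a))-2I(X;Q)\big)_+da\ge LN-o(N).$$

Comparison with (9) gives $\operatorname{Var}(\mathbb E[z_1\mid Q])=o(N)$.

*Step 3: truncate the weights.* Fix constants $\Lambda_\ell\ge8$. Obtain $\bar W_\ell$ from $W_\ell$ by deleting the singular components with $u_j>\Lambda_\ell$. There are at most $\mathcal C/\Lambda_\ell$ of them.

Each deleted component has $a_+\ge4$ in Lemma B.2, so $k_j(2)\ge\alpha_j(2)/2$. By Lemma B.1,

$$u_j\operatorname{mmse}(y_j\mid Q)\le\frac{u_j}{k_j(2)}\le\frac2{\omega_{\ell+1}(2)}\le K:=2\cdot4^L .$$

Put $M=\bar W_{L-1}\cdots\bar W_1$ and iterate

$$z_{\ell+1}=\bar W_\ell z_\ell-\bar W_\ell\nu_\ell+(W_\ell-\bar W_\ell)\sigma(z_\ell)+b_\ell .$$

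Using (10), we find

$$\sqrt{\operatorname{mmse}(z_L-Mz_1\mid Q)}\le o(\sqrt N)+\sum_{\ell=1}^{L-1}\Big(\frac{K\mathcal C}{\Lambda_\ell}\prod_{j>\ell}\Lambda_j\Big)^{1/2}.$$

Given $t>0$, choose $\Lambda_{L-1},\dots,\Lambda_1$ successively so that the sum is eventually at most $\sqrt{tN}$. Then $\|M\|_{\rm op}^2\le K_t:=\prod_\ell\Lambda_\ell$, which depends only on $t$ and $L$.

Step 2 and the law of total variance give $\operatorname{Var}(\phi-Mz_1)\le(t+o(1))N$. Since $\|M\|_F^2\le K_tN$, we obtain $\liminf\rho_\tau\ge1-t-\tau K_t$. Let $\tau\downarrow0$ and then $t\downarrow0$. □

*Proof of Theorem 5.1(b).* We build an exact fit. Store $x+\mathbf 1$ in each of $z_1,\dots,z_{L-2}$. The encoder and each identity layer cost $m$.

Let $z_{L-1}$ contain $\pm(x_i+x_j)$ for every edge, at cost $4Np$. Since $x_ix_j=|x_i+x_j|-1$, the last layer produces $\eta$ at cost $2N$.

By positive homogeneity, the $L$ costs can be equalized without changing their product or the output. With average degree $\bar\Delta=2Np/m$, the total cost is

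$$L\big(8m^{L-2}N^2p\big)^{1/L}=LN\Big(8p\,(2p/\bar\Delta)^{L-2}\Big)^{1/L}=o(N).$$

This network has zero excess risk, so every $\varepsilon$-optimal network has $\mathcal C=o(N)$. Now apply (2). □

## F. Proof for residual streams

**Lemma F.1** (Residual cost inequality). *For every residual network there is an observation $Q$ with*

$$2I(X;Q)+\operatorname{mmse}(z_L\mid Q)+\|W\|_F^2\le\mathcal C .$$

*The inequality is strict if some $A_\ell\ne0$.*

*Proof.* Start with trivial $Q$ and track $\Phi=2I(X;Q)+\operatorname{mmse}(z_\ell\mid Q)$, which initially equals $\operatorname{Var}(z_1)$. At each block we enlarge $Q$ twice.

First diagonalize $\mathbb E\operatorname{Cov}(z_\ell\mid Q)$, with eigenvalues $v_j$. Apply Lemma B.1 to the corresponding coordinates with $\alpha_j=1$ and $\gamma_j=1/\max(1,v_j)$. Its right side is $\sum_j\psi(v_j)\le\sum_jv_j$, so $\Phi$ does not increase.

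The errors (3) are uncorrelated and have variances $\min(v_j,1)$. Hence the new error covariance is at most $I$. The vector $y=\sigma(B_\ell z_\ell+b_\ell)$ now satisfies $\operatorname{mmse}(y\mid Q)\le\|B_\ell\|_F^2$.

Second, $z_{\ell+1}$ is the image of $(z_\ell,y)$ under $[\,I\ \ A_\ell\,]$. The squared singular values $u_j\ge1$ of this matrix are the eigenvalues of $I+A_\ell A_\ell^\top$. Apply Lemma B.1 to the right singular coordinates with $\alpha_j=u_j$ and $\gamma_j=1$. In passing to $z_{\ell+1}$, the quantity $\Phi$ increases by at most

$$\|B_\ell\|_F^2+\log\det(I+A_\ell A_\ell^\top).$$

The log-determinant is at most $\|A_\ell\|_F^2$, strictly so unless $A_\ell=0$. Sum over the blocks. □

*Proof of Theorem 5.2(a).* Put

$$g_e=\min(\tanh s_e,2\lambda),\qquad\theta_e=\tanh s_e-g_e,\qquad t_e=\operatorname{artanh}\theta_e .$$

Let $\mathsf H(w)$ be the entropy of a sign with mean $w$. We have

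$$\mathcal R=\sum_e\mathbb E\big[\log(2\cosh o_e)-\tanh(s_e)\chi_eo_e\big],\qquad\log(2\cosh o)\ge wo+\mathsf H(w),$$

with equality exactly when $w=\tanh o$. The block-free network with $z_1=(\sqrt{t_e}\chi_e)_e$ and $W=\operatorname{diag}(\sqrt{t_e})$ has objective $\sum_e\mathsf H(\theta_e)$. We show that this value is minimal.

For any network, take $Q$ from Lemma F.1. Put $\mu_e=\mathbb E[\chi_e\mid Q]$ and $r_e=g_e(\chi_e-\mu_e)$. Choose $w=\theta_e\chi_e+g_e\mu_e$ above. Since $\mathsf H$ is even,

$$\mathcal R\ge\sum_e\mathbb E\,\mathsf H(\theta_e+g_e\mu_e\chi_e)-\mathbb E\langle r,o\rangle.\tag{11}$$

We have $\mathbb E[r\mid Q]=0$. Also $\operatorname{Cov}(r)\preceq4\lambda^2I$, because $\operatorname{Cov}(\chi-\mu)\preceq I$. Writing $\tilde z=z_L-\mathbb E[z_L\mid Q]$,

$$\mathbb E\langle r,o\rangle=\mathbb E\langle W^\top r,\tilde z\rangle\le\frac{\mathbb E\|W^\top r\|^2}{4\lambda}+\lambda\mathbb E\|\tilde z\|^2\le\lambda\big(\|W\|_F^2+\mathbb E\|\tilde z\|^2\big).\tag{12}$$

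The hypothesis gives $s_e\le1/2$, so $\mathsf H''\ge-\cosh^2s_e\ge-2$ on $[-\tanh s_e,\tanh s_e]$. Moreover $\mathsf H'(\theta_e)=-t_e$, $g_e\le s_e-t_e$, and $\mathbb E\mu_e\chi_e=\mathbb E\mu_e^2$. Taylor's theorem and Pinsker's bound $\mathbb E\mu_e^2\le2I(\chi_e;Q)$ give

$$\mathbb E\,\mathsf H(\theta_e+g_e\mu_e\chi_e)\ge\mathsf H(\theta_e)-g_e(t_e+g_e)\mathbb E\mu_e^2\ge\mathsf H(\theta_e)-4\lambda s_eI(\chi_e;Q).\tag{13}$$

Edmonds's theorem [17] states that a nonnegative edge vector with total weight at most $|S|-1$ inside every nonempty vertex set $S$ is a convex combination of forests. It applies to $(2s_e)_e$. On a forest the $\chi_e$ are independent, so their mutual informations with $Q$ sum to at most $I(X;Q)$. Hence

$$\sum_e2s_eI(\chi_e;Q)\le I(X;Q).$$

Combining this with (11)–(13) and Lemma F.1 gives $\mathcal R+\lambda\mathcal C\ge\sum_e\mathsf H(\theta_e)$.

At a minimizer, the strictness in Lemma F.1 forces all $A_\ell=0$, and minimality then forces all $B_\ell=0$. We may now repeat the argument with $Q$ trivial. Equality in (11) gives $o_e=t_e\chi_e$. Let $f_e$ be the rows of $W$. Equality in (12) gives $f_e=0$ whenever $g_e<2\lambda$, and

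$$z_1-\mathbb Ez_1=\frac{W^\top r}{2\lambda}=\sum_e\chi_ef_e .$$

Substituting into $o=Wz_1+b$ shows that the $f_e$ are orthogonal with $\|f_e\|^2=t_e$. □

*Proof of Theorem 5.2(b).* Use the stream $\mathbb R^m\oplus\mathbb R^E$ and start from $(x,0)$, at cost $m$. A block with identity weights on the first summand and a large bias doubles that summand, up to an additive constant, at cost $2m$. Use $k$ such blocks, cancelling constants with later biases.

The next block has two units for each edge $e=ij$. Both input weights of the first unit, on coordinates $i$ and $j$, equal $2^{-k/3}$, and both of the second equal $-2^{-k/3}$. Each unit writes to coordinate $e$ with weight $2^{-k/3}$. The block writes $2^{k/3}|x_i+x_j|=2^{k/3}(\chi_e+1)$, at total cost $6N2^{-2k/3}$. Set any remaining blocks to zero.

A readout of cost at most $N2^{-2k/3}$ now reproduces the teacher. Since $2^{2k/3}\ge\Delta=2N/m$, the total cost is at most $m(2k+4.5)$. As $m\ge2$, every $1$-optimal network satisfies

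$$\mathcal R-\mathcal R_*+\lambda\mathcal C\le\lambda m(2k+5)=\lambda N\delta .$$

This gives the risk bound, and (2) gives the readability bound. □
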